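# Convex Tensor Robust PCA from Multi-Level Quantized Observations: Exact Error and a Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the error of the convex maximum likelihood (ML) estimator for Quantized Tensor Robust Principal Component Analysis when the underlying tensor has exactly low tubal rank. For tubal rank $r$ and slices of size about $n\times n$, existing results place its mean squared error between the orders $r/n$ and $(r/n)^{1/2}$. We show that the exponent depends on the quantizer. Let $\kappa$ be the ratio of the largest to the smallest Fisher information of one quantized observation over the signal range, and let $\beta\le1$ be the aspect ratio of the slices. If $\kappa<1+\sqrt\beta$, the error has order $(r/n)^{7/10}$ at every tensor that keeps a fixed margin from the entrywise bound. If $\kappa>1+\sqrt\beta$, the worst-case error has order $(r/n)^{1/2}$ and is attained at tubal rank one. The dependence on the number of corruptions and of repeated measurements is also determined. For logistic dithers, adding quantization levels moves the estimator from the second regime to the first.**

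***Index Terms*—Low-tubal-rank tensor, multi-level quantization, tensor nuclear norm, Fisher information, spectral edge.**

## I. Introduction

ROBUST principal component analysis separates a data matrix into a low-rank part and a sparse part [1]. When every entry is dithered and stored with a few bits, the separation is usually carried out by maximizing a likelihood under structural constraints [2]. Wang, Hou, and Eldar [3] developed this approach for tensors of low tubal rank [4], [5], under the name Quantized Tensor Robust PCA (Q-TRPCA). Their model allows $K$ quantization levels and $W$ independently dithered copies of each entry.

Two estimators are studied in [3]. The first constrains the tubal rank and is nonconvex. Up to logarithms and the effect of corruptions, its mean squared error is at most of order $r/(nW)$. The second constrains the tensor nuclear norm (TNN), and the bound proved for it is only $\sqrt{r/(nW)}$. This bound is nearly minimax over the whole TNN ball, but the tensors that prove this have tubal rank far above $r$. It therefore leaves open how the convex estimator behaves on the low-tubal-rank tensors it was designed to recover. It is also noted in [3] that the available bounds do not display the benefit of a larger $K$.

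We ask what the actual error of the convex estimator is on these tensors, and whether the quantizer can affect more than its constant. Our contributions are the following.

- We prove that the error has exact order $W^{-3/10}(r/n)^{7/10}$ whenever the Fisher information, averaged along tubes, varies by a factor smaller than $1+\sqrt\beta$. The upper and lower bounds hold at each individual tensor, without incoherence or singular value assumptions.
- We prove that this threshold is sharp. Above it, an explicit tensor of tubal rank one has error of order $\sqrt{r/(nW)}$, which matches a logarithm-free upper bound.
- We locate the transition for logistic dithers. The number of levels and the dither scale determine the exponent of the worst-case error.

The convex estimator originates in one-bit matrix completion, where Davenport et al. [6] proved the exponent $1/2$. Faster rates for exactly low-rank matrices were later obtained with different estimators, using a rank constraint [7], [2] or a calibrated penalty [8]. To our knowledge, our results are new already for the estimator of [6] with all entries observed. The closest earlier result is due to Chatterjee [9]. He showed that the constrained lasso with an oversized radius attains its slow rate at sparse signals, and our comparison argument is in the spirit of his method. For Gaussian noise, the link between singular value thresholding and the Marchenko–Pastur law is well understood [10].

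The number $1+\sqrt\beta$ is the outlier threshold for spiked covariance matrices [11], [12]. Square-root edges for general variance profiles are studied in [13], [14]. In [14], a regularity condition that excludes exceptional rows is used to bound the solution of the Dyson equation. Low-rank signals need not satisfy that condition. We obtain the bound from the ratio of the variances alone, and give a direct proof of the edge estimates that we need.

Section II fixes notations, and Section III describes the model and the problems. Section IV states the results, and Section V concludes. All proofs are in the Appendix.

## II. Notations and Tensor Algebra

### A. Notations

Tensors are written in calligraphic letters and have size $n_1\times n_2\times n_3$. After exchanging the first two modes if necessary, we assume $n:=n_1\ge n_2$, and we put $N=n_1n_2n_3$. The symbols $\|\cdot\|_F$, $\|\cdot\|_\infty$, $\|\cdot\|_1$, $\|\cdot\|_4$, and $\|\cdot\|_0$ have their entrywise meanings. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. Products, quotients, and inequalities between vectors are taken entrywise.

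Throughout, $n\to\infty$ and, for fixed $\beta\in(0,1]$ and $\delta>0$,
$$n_2/n\to\beta,\qquad rWn_3^2\le n^{1-\delta}.\tag{1}$$
All statements are for sufficiently large $n$. The positive constants $c,C$ depend only on quantities declared to be fixed, and $x\asymp y$ means $cy\le x\le Cy$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-Ce^{-c\log^2n}$. Polynomially many such events hold simultaneously w.h.p.

### B. Tubal Rank and TNN

Let $\hat A_k$, $k\in\mathbb Z/n_3\mathbb Z$, be the frontal slices of the *unitary* discrete Fourier transform of $\mathcal A$ along its tubes. The tensor is real exactly when $\hat A_{-k}=\overline{\hat A_k}$ for all $k$.

**Definition 1** (See [4], [5])**.** *The tubal rank and the TNN of $\mathcal A$ are*
$$\operatorname{rank_t}(\mathcal A)=\max_k\operatorname{rank}\hat A_k,\qquad\|\mathcal A\|_*=n_3^{-1/2}\sum_k\|\hat A_k\|_*.$$

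We also write $\|\mathcal A\|_\diamond=\sum_k\|\hat A_k\|_*$. If $\operatorname{rank_t}(\mathcal A)\le r$, then $\|\mathcal A\|_\diamond\le\sqrt{rn_3}\,\|\mathcal A\|_F$.

## III. Quantized Tensor Robust PCA

### A. Model and Convex Estimator

Fix $\alpha>0$, a dither distribution function $g$, and boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$. Let $Q(x)=l$ for $x\in(\omega_{l-1},\omega_l]$. The observations are
$$\mathcal Y^t=Q(\mathcal L+\mathcal C+\mathcal N^t),\qquad t=1,\dots,W,$$
where all entries of the $\mathcal N^t$ are independent with distribution $g$. An input $x$ produces level $l$ with probability $f_l(x)=g(\omega_l-x)-g(\omega_{l-1}-x)$.

We assume that on $[-2\alpha,2\alpha]$ each $f_l$ is positive and twice continuously differentiable, with $(-\log f_l)''>0$. This is the strict log-concavity used in [3], and it holds for logistic and Gaussian dithers.

Let $F(\mathcal X)=-\sum_{t,i,j,k}\log f_{\mathcal Y^t_{ijk}}(\mathcal X_{ijk})$. For integers $r\ge1$ and $0\le s\le N$, the convex estimator of [3, Eq. (21)] is
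$$\begin{aligned}(\mathcal L^*,\mathcal C^*)\in\arg\min\ &F(\mathcal L'+\mathcal C')\\ \text{s.t. }&\|\mathcal L'\|_*\le\alpha\sqrt{rN},\quad\|\mathcal C'\|_1\le\alpha s,\quad\|\mathcal L'\|_\infty,\|\mathcal C'\|_\infty\le\alpha.\end{aligned}\tag{2}$$
Our results hold for any measurable choice of minimizer.

### B. Problem Formulation

For fixed $0<a\le\alpha$, define
$$\mathbb K_{r,s}(a)=\{(\mathcal L,\mathcal C):\operatorname{rank_t}(\mathcal L)\le r,\ \|\mathcal L\|_\infty\le a,\ \|\mathcal C\|_0\le s,\ \|\mathcal C\|_\infty\le\alpha\}.$$
The choice $a=\alpha$ gives the class of [3]. The choice $a<\alpha$ describes an amplitude bound that was set with some margin. We consider two problems.

**(P1)** What is the order of $\|\mathcal L^*-\mathcal L\|_F^2/N$ at a given pair in $\mathbb K_{r,s}(a)$?

**(P2)** How does the following worst-case error depend on the quantizer?
$$\mathfrak R(a)=\sup_{(\mathcal L,\mathcal C)\in\mathbb K_{r,s}(a)}\mathbb E\,\|\mathcal L^*-\mathcal L\|_F^2/N$$

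## IV. Main Theoretical Results

The Fisher information of one observation is
$$J(x)=\sum_l\frac{f_l'(x)^2}{f_l(x)}=\sum_lf_l(x)\,(-\log f_l)''(x).$$
It is continuous and positive on $[-\alpha,\alpha]$. Define its tube averages and two information ratios by
$$w_{ij}=\frac1{n_3}\sum_kJ(\mathcal L_{ijk}),\qquad\kappa(\mathcal L)=\frac{\max_{ij}w_{ij}}{\min_{ij}w_{ij}},\qquad\kappa_a=\frac{\max_{|x|\le a}J(x)}{\min_{|x|\le a}J(x)}.$$
The two rates that occur are
$$\rho_1=\frac1W\Big(\frac{rW}n\Big)^{7/10},\qquad\rho_2=\frac1W\Big(\frac{rW}n\Big)^{1/2}.$$
Under (1), we have $r/(nW)\ll\rho_1\ll\rho_2$.

### A. Error at an Individual Tensor

**Theorem 1.** *Fix $\kappa_0<1+\sqrt\beta$ and $a<\alpha$. Let $(\mathcal L,\mathcal C)\in\mathbb K_{r,s}(a)$ satisfy $\kappa(\mathcal L)\le\kappa_0$. Then w.h.p.*
$$\|\mathcal L^*-\mathcal L\|_F^2/N\le C(\rho_1+s/N).\tag{3}$$
*If $s\le N\rho_1$, then w.h.p. also*
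$$\|\mathcal L^*-\mathcal L\|_F^2/N\ge c\rho_1.\tag{4}$$
*For $a=\alpha$, the bound (3) holds with $\rho_1\log^2n$ in place of $\rho_1$.*

The following informal calculation explains the exponent when $r=W=n_3=1$. The true tensor leaves a nuclear norm budget of order $n$ unused, and the estimator spends it on the leading singular vectors of the noise. About $n\varepsilon^{3/2}$ singular values lie within $\varepsilon\sqrt n$ of the largest one, and each absorbs about $\varepsilon\sqrt n$. The budget is exhausted at $\varepsilon=n^{-1/5}$. The squared error is then $n\varepsilon^{3/2}(\varepsilon\sqrt n)^2=n^2\cdot n^{-7/10}$.

When the information varies more, a few lateral slices can produce outlying singular values that absorb the entire budget.

**Theorem 2.** *(i) For every $(\mathcal L,\mathcal C)\in\mathbb K_{r,s}(\alpha)$, w.h.p. $\|\mathcal L^*-\mathcal L\|_F^2/N\le C(\rho_2+s/N)$.*

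*(ii) Fix $u_+,u_-\in(-\alpha,\alpha)$ with $J(u_+)/J(u_-)>1+\sqrt\beta$. There are constants $A,c>0$ with the following property. Let $p=\lceil A\sqrt{nrW}\rceil$, let $\mathcal C=0$, and let*
$$\mathcal L_{ijk}=u_+\ \text{ for }j\le p,\qquad\mathcal L_{ijk}=u_-\ \text{ for }j>p.$$
*This tensor has tubal rank one. If $s\le cN\rho_2$, then w.h.p. $\|\mathcal L^*-\mathcal L\|_F^2/N\ge c\rho_2$.*

**Remark 1.** *Theorem 1 involves only tube averages of $J$. If the tubes of $\mathcal L$ are cyclic shifts of one another, then $\kappa(\mathcal L)=1$ for every quantizer, however coarse.*

**Remark 2.** *We always have $\|\mathcal C^*-\mathcal C\|_F^2\le4\alpha^2s$. Hence the upper bounds also hold for the error of $\mathcal L^*+\mathcal C^*$. The lower bounds hold for it when $s/N$ is of smaller order than the corresponding rate.*

### B. The Phase Transition

**Theorem 3.** *Fix $0<a\le\alpha$.*

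*(i) If $\kappa_a<1+\sqrt\beta$ and $a<\alpha$, then*
$$\mathfrak R(a)\asymp W^{-3/10}(r/n)^{7/10}+s/N.$$
*If $\kappa_\alpha<1+\sqrt\beta$, then $c(\rho_1+s/N)\le\mathfrak R(\alpha)\le C(\rho_1\log^2n+s/N)$.*

*(ii) If $\kappa_a>1+\sqrt\beta$, then*
$$\mathfrak R(a)\asymp W^{-1/2}(r/n)^{1/2}+s/N.$$

Above the threshold, exact low rank does not improve the worst-case exponent of (2) over its exponent on the whole TNN ball. Below the threshold, the exponent $1/2$ of [3, Theorem 3] improves to $7/10$. When $s$ is small, the error in both regimes is polynomially larger than the bound for the rank-constrained estimator in [3, Theorem 1].

### C. Logistic Dithers

**Corollary 1.** *Let $g(x)=1/(1+e^{-x/\sigma})$ and $\omega_l=-\alpha+2\alpha l/K$ for $1\le l<K$.*

*(i) For $K=2$, case (i) of Theorem 3 applies if $a/\sigma<2\operatorname{arsinh}(\beta^{1/4})$. Case (ii) applies under the reverse strict inequality.*

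*(ii) For $\beta=1$ and any $K\ge2$, we have $\kappa_\alpha<2$ if $K\sigma\ge2.27\alpha$, and $\kappa_\alpha>2$ if $K\sigma\le0.96\alpha$.*

For one-bit observations of square slices, the transition is at $a/\sigma\approx1.763$. For a fixed small $\sigma$, a finite increase in $K$ changes the exponent from $1/2$ to $7/10$. The setting $\alpha=1$, $K=6$, $\sigma=0.05$ from the simulations of [3] lies in the slower worst-case regime.

## V. Conclusion and Future Work

On tensors of exactly low tubal rank, the worst-case error of the convex Q-TRPCA estimator has exponent $7/10$ or $1/2$. The exponent is decided by comparing the information ratio of the quantizer with $1+\sqrt\beta$.

We have not treated the critical case $\kappa_a=1+\sqrt\beta$, and we have not determined the logarithmic factor at $a=\alpha$. The results are asymptotic. They concern complete observations and the radius prescribed in (2). Missing entries and radii selected from the data remain to be studied.

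## Appendix

We first collect some preliminaries and then prove the results in order.

### A. Preliminaries

**Proposition 1** (See [15]–[17])**.** *Let $\xi$ have independent, centered, real coordinates bounded by $C$. Let $u$ be a complex vector, $B$ a complex matrix, and $\varphi$ a convex 1-Lipschitz function. Each of the following holds w.h.p.:*
$$|u^*\xi|\le\|u\|\log n,\qquad|\xi^TB\xi-\mathbb E\,\xi^TB\xi|\le\tfrac12\|B\|_F\log^2n,\qquad|\varphi(\xi)-\operatorname{med}\varphi(\xi)|\le\log n.$$
*Moreover, consider a matrix with at most $n$ rows and columns whose entries are independent and centered, with sub-Gaussian norm at most $Cn^{-1/2}$. Its spectral norm is bounded by a constant w.h.p.*

The three displayed bounds are the inequalities of Hoeffding, Hanson–Wright, and Talagrand. We also apply them conditionally, with $u$, $B$, or $\varphi$ depending on variables independent of $\xi$.

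Let $F_0$ be the negative log-likelihood of the uncorrupted data $Q(\mathcal L+\mathcal N^t)$, formed with the same dithers. Put $\mathcal G=-\nabla F_0(\mathcal L)/W$. The entries of $\mathcal G$ are independent, and $\mathcal G_{ijk}$ is an average of $W$ independent, bounded, centered scores of variance $J(\mathcal L_{ijk})$. Thus each $\hat G_k$ has independent entries with variances $w_{ij}/W$.

Define
$$\Delta=\mathcal L^*-\mathcal L,\qquad x=\|\Delta\|_F,\qquad\Lambda=\sqrt{rn_3N},\qquad S=\alpha\Lambda-\|\mathcal L\|_\diamond.$$
The unused budget $S$ satisfies $(\alpha-a)\Lambda\le S\le\alpha\Lambda$. Call $\mathcal D$ *feasible* if $\|\mathcal L+\mathcal D\|_\diamond\le\alpha\Lambda$ and $\|\mathcal L+\mathcal D\|_\infty\le\alpha$. This holds whenever $\|\mathcal D\|_\diamond\le S$ and $\|\mathcal D\|_\infty\le\alpha-a$.

**Lemma 1.** *For every feasible $\mathcal D$ and every $\tau\ge0$,*
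$$cx^2\le\langle\mathcal G,\Delta\rangle-\langle\mathcal G,\mathcal D\rangle+C\|\mathcal D\|_F^2+Cs,\tag{5}$$
$$\langle\mathcal G,\Delta\rangle\le\tau S+\big(3\tau\sqrt{rn_3}+\Xi(\tau)\big)x,\tag{6}$$
*where $\Xi(\tau)^2=\sum_{k,j}(\sigma_j(\hat G_k)-\tau)_+^2$ and $\sigma_j$ denotes the $j$-th singular value.*

*Proof.* The two data sets differ in at most $s$ positions, and the functions $\log f_l$ are bounded and Lipschitz. Hence $|F(\mathcal L'+\mathcal C')-F_0(\mathcal L')|\le CWs$ on the constraint set of (2). Comparing the minimizer with $(\mathcal L+\mathcal D,0)$ gives $F_0(\mathcal L^*)\le F_0(\mathcal L+\mathcal D)+CWs$. Taylor expansion at $\mathcal L$, with $c\le(-\log f_l)''\le C$, yields (5).

For (6) we use the standard decomposition of the nuclear norm [18]. Write $\hat\Delta_k=\Delta'+\Delta''$, where $\Delta''$ is the compression of $\hat\Delta_k$ to the orthogonal complements of the column and row spaces of $\hat L_k$. Then $\|\Delta'\|_*\le\sqrt{2r}\,\|\hat\Delta_k\|_F$ and
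$$\|\hat L_k+\hat\Delta_k\|_*\ge\|\hat L_k\|_*+\|\Delta''\|_*-\|\Delta'\|_*.$$
Summing over $k$ gives $\|\Delta\|_\diamond\le S+3\sqrt{rn_3}\,x$. Truncating singular values at $\tau$ splits each $\hat G_k$ into a matrix of spectral norm at most $\tau$ and a remainder. The remainders have total Frobenius norm $\Xi(\tau)$, which proves (6). □

### B. Proof of Theorem 1

Let $n'\le n$ with $\beta':=n'/n\to\beta$. Call an $n\times n'$ matrix $Z$ *admissible* if
$$Z_{ij}=n^{-1/2}\sum_tu_t\xi_{ijt},\qquad1\le n\,\mathbb E|Z_{ij}|^2\le\kappa_0<1+\sqrt\beta.$$
Here $u$ is a deterministic complex unit vector, and the $\xi_{ijt}$ are independent, centered, real, and bounded by $C$. Put
$$H=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix},\qquad T_{ij}=\mathbb E|H_{ij}|^2.$$
Let $\mathbb I_1$ and $\mathbb I_2$ be the two blocks of indices, of sizes $n$ and $n'$.

A vector $b>0$ is a *supersolution at $z$* if $1/b+Tb\le z$. Such a vector satisfies $1/z\le b\le nz$, so by compactness there is a least $z$ at which a supersolution exists. We denote it by $E$. This is Lehner's variational description of a spectral edge [19]. The Perron vector argument in the next lemma follows the approach of [13].

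**Lemma 2.** *We have $E\asymp1$. For each $z\ge E$, the equation $1/m+Tm=z$ has a positive solution $m(z)$ that lies below every supersolution at $z$. It satisfies $m_i(z)\asymp1/z$. For $0<t\le5$, the vector $d=m(E)-m(E+t)$ satisfies*
$$0\le d_i\le C\sqrt t,\qquad\sum_id_i\ge cn\sqrt t,\qquad d\ge m(E+t)^2(t+Td).\tag{7}$$
*If all entries of $Z$ have variance $1/n$, then $E=1+\sqrt{\beta'}$ and $m_i(E)=1$ for $i\in\mathbb I_1$.*

*Proof.* The iteration $b\mapsto1/(z-Tb)$, started at zero, increases and stays below every supersolution. Its limit is $m(z)$, which is therefore nonincreasing in $z$. For $z'>z$, subtracting the two equations gives
$$m(z)-m(z')=m(z)m(z')\big(z'-z+T(m(z)-m(z'))\big).\tag{8}$$
Thus $m(z)-m(z')>0$, and $\operatorname{diag}(m(z)m(z'))T$ has spectral radius below one. As $z'\downarrow z$, the vector $m(z')$ increases to a solution at $z$, which equals $m(z)$ by minimality. Consequently,
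$$\Gamma(z)=\operatorname{diag}(m(z))\,T\operatorname{diag}(m(z))\quad\text{satisfies}\quad\|\Gamma(z)\|\le1.$$

Put $y=Tm/z$. Then $zm_i=1/(1-y_i)$, and the $i$-th row sum of $\Gamma$ is $y_i/(1-y_i)$. Over either block, these row sums add up to at most $\sqrt{nn'}$. Each block therefore contains an index with $y_i/(1-y_i)\le1/\sqrt{\beta'}$, that is, with $y_i\le1/(1+\sqrt{\beta'})$. Two values of $y$ in the same block differ by a factor of at most $\kappa_0$. Hence
$$\max_iy_i\le\frac{\kappa_0}{1+\sqrt{\beta'}}\le1-c,$$
and $m_i(z)\asymp1/z$. The choice $b=\mathbf 1$ gives $E\le1+\kappa_0$. The inequality $1\ge\|\Gamma(E)\|\ge\sqrt{\beta'}/E^2$ gives $E\ge c$.

Now let $m=m(E)$ and $\Gamma=\Gamma(E)$, and let $v>0$ be a Perron vector of $\Gamma$. The nonzero entries of $\Gamma$ are of order $1/n$, so we may normalize $v$ to have $v_i\asymp1$. For $b=m(1+\theta v)$, we have
$$1/b+Tb=E-\theta(1-\|\Gamma\|)v/m+O(\theta^2).$$
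The minimality of $E$ forces $\|\Gamma\|=1$.

With $b=m(E+t)$ and $u=d/m$, equation (8) can be rewritten as
$$u-\Gamma u+(m/b)u^2=tm.$$
Pairing with $v$ gives $\sum_id_i^2\asymp nt$. Equation (8) and the Cauchy–Schwarz inequality then give $d_i\le C\sqrt t$. It follows that $\sum_id_i\ge\sum_id_i^2/\max_id_i\ge cn\sqrt t$. The last inequality of (7) follows from (8) and $m\ge b$.

For constant variances, $m$ takes a constant value $m_1$ on $\mathbb I_1$ and $m_2$ on $\mathbb I_2$. The equations $E=1/m_1+\beta'm_2=1/m_2+m_1$ and $m_1m_2\sqrt{\beta'}=1$ give the final claim. □

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, so that $\lambda_1=\|Z\|$. For $z>\lambda_1$, put $R=R(z)=(z-H)^{-1}$. Let $h_i$ be the $i$-th column of $H$. Let $R^{(i)}$ be the resolvent of the minor with index $i$ deleted, padded with zeros. The Schur complement formulas are
$$\frac1{R_{ii}}=z-h_i^*R^{(i)}h_i,\qquad Re_i=R_{ii}(e_i+R^{(i)}h_i),\qquad R=R^{(i)}+\frac{Re_ie_i^*R}{R_{ii}}.\tag{9}$$
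In particular, $0\preceq R^{(i)}\preceq R$.

**Lemma 3.** *Let $Z$ be admissible and $\eta=n^{-2/9}$. The following hold w.h.p.*

*(a) $\lambda_1\le E+4\eta$.*

*(b) For all $z\in[E+5\eta,E+4]$ and all $i$,*
$$m_i(z+\eta)\le R_{ii}\le m_i(z-\eta),\qquad\Big|\frac1{R_{ii}}-z+\sum_jT_{ij}R^{(i)}_{jj}\Big|\le n^{-1/3}.$$

*(c) For $z=E+t$ with $10\eta\le t\le3$, and all $i,j$, we have $\|R^{(i)}e_j\|^2\le Ct^{-1/2}$.*

*(d) The count $M(t)=\#\{j:\lambda_j\ge E-t\}$ satisfies $M(t)\le Cnt^{3/2}$ for $t\ge5\eta$, and $M(t)\ge cnt^{3/2}$ for $C\eta\le t\le c$.*

*Proof.* *Step 1: concentration.* W.h.p. $\|H\|\le C_1$. Choose a constant $C_2>E+4+C_1$ with $1/(C_2-C_1)<\min_im_i(E+4)$. W.h.p., for all $i$ and all $z\in[\lambda_1+1/n,C_2]$,
$$\Big|h_i^*R^{(i)}h_i-\sum_jT_{ij}R^{(i)}_{jj}\Big|\le\psi(z):=\frac{\|R\|_F\log^2n}n.\tag{10}$$
To see this, apply the Hanson–Wright inequality conditionally on the minor, at the points of a grid of mesh $n^{-5}$, and use $\|R^{(i)}\|_F\le\|R\|_F$. Then round $z$ up to the grid. The left side of (10) is $Cn^2$-Lipschitz in $z$, while $\psi$ is decreasing and at least $cn^{-1/2}$. Steps 2 and 5 are carried out on this event.

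*Step 2: contact points.* Let $b=m(z_0)$ with $z_0\in[E,E+4]$. Call $z\in(\lambda_1,C_2]$ a *contact point* for $b$ if $z\ge z_0+\eta$ and $R_{jj}(z)\le b_j$ for all $j$, with equality at some index $i$. We claim that at a contact point
$$\|R\|_F\ge n\eta/\log^2n,\qquad z-\lambda_1\le n^{-1/2}.\tag{11}$$
The first inequality is immediate if $z<\lambda_1+1/n$. Otherwise, (9) and (10) give
$$1/b_i\ge z-(Tb)_i-\psi(z)=1/b_i+z-z_0-\psi(z),$$
so $\psi(z)\ge\eta$. The second inequality follows from the first, because $\|R\|_F^2\le\|R\|\operatorname{Tr}R\le Cn/(z-\lambda_1)$ implies $z-\lambda_1\le Cn^{-5/9}\log^4n$.

*Step 3: a bound in expectation.* Take $b=m(E+\eta)$ and $q=(m(E)-b)/\eta$. By (7), we have $q\ge b^2(1+Tq)$ and $q_i\le C\eta^{-1/2}$.

Fix $z$. For an index set $\mathbb A$, let $\Omega_{\mathbb A}$ be the event that the principal submatrix $z-H_{\mathbb A}$ is positive definite and its inverse $R_{\mathbb A}$ has diagonal at most $b$. By (9), $\Omega_{\mathbb A}\subset\Omega_{\mathbb A\setminus i}$. Since $h_i$ is independent of $H_{\mathbb A\setminus i}$, the second formula in (9) gives
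$$\mathbb E\big[\|R_{\mathbb A}e_i\|^2\mathbb 1_{\Omega_{\mathbb A}}\big]\le b_i^2\Big(1+\sum_{j\in\mathbb A\setminus i}T_{ij}\,\mathbb E\big[\|R_{\mathbb A\setminus i}e_j\|^2\mathbb 1_{\Omega_{\mathbb A\setminus i}}\big]\Big).$$
By induction on $|\mathbb A|$, the left side is at most $q_i$. Writing $\Omega(z)$ for the event attached to the full index set, we obtain
$$\mathbb E\big[\|R(z)\|_F^2\mathbb 1_{\Omega(z)}\big]\le Cn\eta^{-1/2}\quad\text{for every }z.\tag{12}$$

*Step 4: proof of (a).* The norm $\lambda_1$ is a convex $n^{-1/2}$-Lipschitz function of $\xi$. Hence w.h.p. it lies within $n^{-1/2}\log n$ of its median $\bar\lambda$. It suffices to show that $\bar\lambda\le E+3\eta$.

Suppose otherwise. With probability at least $1/2$, this concentration holds together with the event of Step 1, and then $\lambda_1>E+2\eta$. The diagonal of $R(z)$ decreases in $z$ and is below $b$ at $C_2$, while $\operatorname{Tr}R(z)\to\infty$ as $z\downarrow\lambda_1$. So there is a contact point $z_*$ for $b$, and $\Omega(z)$ holds for all $z\ge z_*$.

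Put $\varrho=\|R(z_*)\|_F$. Since $1/\varrho\le z_*-\lambda_1$, we have $\|R(z)\|_F\ge\varrho/2$ on $[z_*,z_*+1/\varrho]$. By (11), this interval lies within $2n^{-1/2}\log n$ of $\bar\lambda$. Integrating (12) over this deterministic neighborhood of $\bar\lambda$ gives
$$\frac{n\eta}{8\log^2n}\le Cn^{1/2}\eta^{-1/2}\log n.$$
This says $n^{-1/3}\le Cn^{-1/2}\log^3n$, which is false for large $n$.

*Step 5: proof of (b)–(d).* Assume (a). If the upper bound on $R_{ii}$ in (b) failed at $z$, there would be a contact point $z'\ge z$ for $m(z-\eta)$. Since $z'-\lambda_1\ge\eta$, this contradicts (11). Thus $\operatorname{Tr}R\le Cn$ and $\psi(z)\le C(n\eta)^{-1/2}\log^2n\le n^{-1/3}$, which proves the second assertion of (b). Moreover,
$$\sum_jT_{ij}(R_{jj}-R^{(i)}_{jj})\le\frac{\kappa_0\|Re_i\|^2}{nR_{ii}}\le\frac{\kappa_0}{n\eta}.$$
The diagonal of $R$ is therefore a supersolution at $z+\eta$. This gives the lower bound in (b).

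For (c), we use $\frac t2R(E+t)^2\preceq R(E+t/2)-R(E+t)$. By (b) and (7), this gives $\|Re_j\|^2\le Ct^{-1/2}$. The last formula of (9) transfers the bound to $R^{(i)}$, because $|R_{ij}|/R_{ii}\le(R_{jj}/R_{ii})^{1/2}\le C$.

For (d), put $x_j=E-\lambda_j\ge-4\eta$. For $5\eta\le t\le1$,
$$\frac{M(t)}{6t}\le\sum_j\frac t{(x_j+t)(x_j+2t)}=\operatorname{Tr}\big[R(E+t)-R(E+2t)\big]\le Cn\sqrt t.$$
For $t>1$ the upper bound is trivial. Dyadic summation now gives
$$\sum_{x_j>u}x_j^{-2}\le Cnu^{-1/2}\qquad(u\ge5\eta).\tag{13}$$
Let $A$ be a large constant and $8\eta\le t\le4/A$. By (b) and (7),
$$\operatorname{Tr}\big[R(E+t)-R(E+At)\big]\ge n\big(c\sqrt{(A-1)t}-C\sqrt{2t}\big)\ge n\sqrt t.$$
By (13), the left side is at most $2M(u)/t+CAtnu^{-1/2}$. Taking $u=(2CA)^2t$ yields $M(u)\ge nt^{3/2}/4$. □

*Proof of Theorem 1.* Put
$$\nu=\big(n\min_{ij}w_{ij}/W\big)^{1/2},\qquad\varepsilon=(rW/n)^{1/5},\qquad\mu=n_3n\varepsilon^{3/2}.$$
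Then $\eta\ll\varepsilon\ll1$, and direct substitution gives
$$\Lambda\asymp\nu\varepsilon\mu,\qquad\nu^2\varepsilon^2\mu\asymp N\rho_1,\qquad\nu^2rn_3\le CN\rho_1.\tag{14}$$
The matrices $Z_k=\hat G_k/\nu$ are admissible and share the same $T$ and $E$. W.h.p., Lemma 3 holds for all of them. No independence between frequencies is needed.

*Step 1: a comparison tensor.* With $H_k$ and $R_k$ built from $Z_k$, define
$$\Phi_k=\varepsilon\big[R_k(E+\varepsilon)-2R_k(E+2\varepsilon)+R_k(E+3\varepsilon)\big].$$
Its eigenvalues are $2\varepsilon^3/[(x_j+\varepsilon)(x_j+2\varepsilon)(x_j+3\varepsilon)]$. They are positive, of order one when $x_j\le\varepsilon$, and at most $2\varepsilon^3x_j^{-3}$ otherwise. Lemma 3(d) and (13) give
$$\operatorname{Tr}\Phi_k\asymp n\varepsilon^{3/2},\qquad\|\Phi_k\|_F^2\le C\operatorname{Tr}\Phi_k,\qquad\operatorname{Tr}(H_k\Phi_k)\ge(E-C\varepsilon)\operatorname{Tr}\Phi_k.$$

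Let $\hat D_k$ be $\theta$ times the upper right block of $\Phi_k$, where $\theta=2S/\sum_k\operatorname{Tr}\Phi_k\le C\nu\varepsilon$. Conjugate symmetry is preserved, so $\mathcal D$ is real. An off-diagonal block of a positive semidefinite matrix has nuclear norm at most half the trace. Therefore
$$\|\mathcal D\|_\diamond\le S,\qquad\langle\mathcal G,\mathcal D\rangle\ge\nu ES-CN\rho_1,\qquad\|\mathcal D\|_F^2\le CN\rho_1.\tag{15}$$

*Step 2: its entries.* Fix $i\in\mathbb I_1$, $j\in\mathbb I_2$, and one of the three values of $z$ above. By (9),
$$(R_k)_{ij}=(R_k)_{ii}X_k,\qquad X_k=\sum_l(Z_k)_{il}(R_k^{(i)})_{lj}.$$
Set $\zeta_k=\big(z-\sum_lT_{il}(R_k^{(i)})_{ll}\big)^{-1}$. Lemma 3(b) gives $|\zeta_k|\le C$ and $|(R_k)_{ii}-\zeta_k|\le Cn^{-1/3}$.

All the $\zeta_k$ and $R_k^{(i)}$ are independent of the horizontal slice $\mathcal G(i,:,:)$. Condition on the other slices. Then each $X_k$, and each coordinate of the inverse Fourier transform of $(\zeta_kX_k)_k$, is a linear form in the scores of that slice. By Parseval's identity and Lemma 3(c), its coefficient vector has norm at most $Cn^{-1/2}\varepsilon^{-1/4}$. Hoeffding's inequality bounds all these forms by $Cn^{-1/2}\varepsilon^{-1/4}\log n$ w.h.p.

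Replacing $\zeta_k$ by $(R_k)_{ii}$ changes the inverse transform by at most $C\sqrt{n_3}\,n^{-1/3}\max_k|X_k|$. Since $n_3\le\sqrt n$, we conclude that w.h.p.
$$\|\mathcal D\|_\infty\le C\theta\varepsilon^{3/4}n^{-1/2}\log n\le C\sqrt{\rho_1}\log n=o(1).\tag{16}$$
Hence $\mathcal D$ is feasible when $a<\alpha$.

*Step 3: upper bounds.* Take $\tau=\nu(E+4\eta)$, so that $\Xi(\tau)=0$. Combining (5), (6), (14), and (15) gives
$$cx^2\le CN\rho_1+C\sqrt{N\rho_1}\,x+Cs.$$
This proves (3).

If $a=\alpha$, we use $\mathcal D-\vartheta\mathcal L$ with $\vartheta=\|\mathcal D\|_\infty/\alpha$, which is feasible. The additional terms in (5) are at most
$$C\vartheta\nu\sqrt{rn_3N}+C\vartheta^2N\le CN\rho_1\log^2n,$$
by (14) and (16).

*Step 4: lower bound.* Let $a<\alpha$ and $s\le N\rho_1$. By (5) and (15), $\langle\mathcal G,\Delta\rangle\ge\nu ES-CN\rho_1$. Take $\tau=\nu(E-A\varepsilon)$ with a constant $A\ge1$. Lemma 3(a) and (d) give $\Xi(\tau)^2\le CA^{7/2}N\rho_1$. Thus (6) implies
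$$A\nu\varepsilon S-CN\rho_1\le CA^{7/4}\sqrt{N\rho_1}\,x,$$
with $C$ independent of $A$. Since $\nu\varepsilon S\ge cN\rho_1$, a sufficiently large $A$ gives (4). □

### C. Proof of Theorem 2

For (i), use Lemma 1 with $\mathcal D=0$ and $\tau=C\sqrt{n/W}$. By Proposition 1, $\Xi(\tau)=0$ w.h.p. The claim follows from $\tau\Lambda\asymp N\rho_2$ and $\tau^2rn_3\le CN\rho_2$.

For (ii), put $a=\max(|u_+|,|u_-|)$, $\kappa=J(u_+)/J(u_-)$, and $\nu=(nJ(u_-)/W)^{1/2}$. The constant $A\ge1$ will be chosen last, and the constants before that choice do not depend on it. By (1), $r\le p=o(n)$.

*Step 1: directions above the edge.* Fix a frequency and suppress its index. Write $Z=\hat G/\nu=[Z_+,Z_-]$, where $Z_+$ consists of the first $p$ columns. The entries of $Z_+$ have variance $\kappa/n$. The matrix $Z_-$ is independent of $Z_+$ and is admissible with constant variance $1/n$.

Let $E$ and $R$ refer to $Z_-$, so that $E\to1+\sqrt\beta$. For a fixed $t\in(0,1)$, Lemmas 2 and 3 give $R_{ii}(E+t)\ge1-C\sqrt t$ on $\mathbb I_1$. Fix $t$ so small that
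$$\kappa(1-C\sqrt t)>1+\sqrt\beta+2t,$$
and set $z=E+t$. Let $P$ and $P'$ be the upper left and lower left blocks of $R(z)$. Their norms are bounded, and
$$zP-Z_-P'=I,\qquad Z_-^*P=zP'.$$

Given $Z_-$, the mean of $\operatorname{Tr}(Z_+^*PZ_+)$ is $\kappa p\operatorname{Tr}(P)/n\ge p(z+t/2)$. By the Hanson–Wright inequality, its deviation is at most $C\sqrt{p/n}\log^2n$ w.h.p. Hence $\operatorname{Tr}(Z_+^*PZ_+)\ge zp$. Define
$$U=PZ_+,\qquad V=\begin{pmatrix}I_p\\P'Z_+\end{pmatrix}.$$
Then $\|V\|\le C$ and $ZV=zU$. Moreover,
$$z\|U\|_F^2=\operatorname{Tr}(U^*ZV)=\operatorname{Tr}(Z_+^*PZ_+)+z\|P'Z_+\|_F^2\ge z\|V\|_F^2\ge zp.$$
In particular, $\|UV^*\|_*\le\|U\|_F\|V\|_F\le\|U\|_F^2$.

Let $\mathcal D_1$ be the real tensor with Fourier slices $\theta U_kV_k^*$, where
$$\theta=\frac S{\sum_k\|U_k\|_F^2}\le\theta_0:=\frac S{pn_3}\le\frac{\alpha n\sqrt r}p\le\frac{C\nu}A.$$
We have shown that
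$$\|\mathcal D_1\|_\diamond\le S,\qquad\langle\mathcal G,\mathcal D_1\rangle=\nu zS,\qquad\|\mathcal D_1\|_F^2\le C\theta S\le C\nu S/A.\tag{17}$$
It remains to enforce the entrywise constraint.

*Step 2: the last $n_2-p$ lateral slices.* Their Fourier slices are $\theta PZ_+Z_+^*P'^*$. Given $Z_-$, the matrix $PZ_+Z_+^*P'^*$ has mean $(\kappa p/n)PP'^*$. By the Hanson–Wright inequality, each entry deviates from its mean by at most $C\sqrt p\,n^{-1}\log^2n$ w.h.p.

The matrix $PP'^*=z(z^2-Z_-Z_-^*)^{-2}Z_-$ is half the upper right block of $R^2$. For $i\ne l$, formula (9) gives
$$(R^2)_{il}=R_{ll}\big((R^{(l)})^2h_l\big)_i+(R^2)_{ll}\big(R^{(l)}h_l\big)_i.$$
By Hoeffding's inequality, this has modulus at most $Cn^{-1/2}\log n$ w.h.p. After inverting the Fourier transform, the entries of $\mathcal D_1$ in these slices are therefore bounded by
$$C\sqrt{n_3}\,\theta_0\frac{\sqrt p}n\log^2n\le C(rn_3^2/n)^{1/4}\log^2n=o(1).$$

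*Step 3: the first $p$ lateral slices.* These equal $\theta\,\mathcal U$, where $\mathcal U$ has Fourier slices $U_k$. Condition on the last $n_2-p$ lateral slices of $\mathcal G$. Then $\mathcal U$ is the image of the remaining scores under a linear map of norm at most $Cn^{-1/2}$. Each of its $npn_3$ entries has fourth moment at most $Cn^{-2}$. Markov's inequality bounds the median of $\|\mathcal U\|_4$ by $C(pn_3/n)^{1/4}$, and Talagrand's inequality gives $\|\mathcal U\|_4^4\le Cpn_3/n$ w.h.p.

Let $\mathcal B$ keep the entries of $\mathcal D_1$ whose modulus exceeds $\alpha-a$, and be zero elsewhere. By Step 2, it is supported on the first $p$ lateral slices. Hence $\|\mathcal B\|_F^2\le\theta_0^4\|\mathcal U\|_4^4/(\alpha-a)^2$ and
$$\|\mathcal B\|_\diamond\le\sqrt{pn_3}\,\|\mathcal B\|_F\le CS\theta_0/\sqrt n\le C_3S/A.$$
The tensor $\mathcal D=(\mathcal D_1-\mathcal B)/(1+C_3/A)$ is feasible. By (17) and $\max_k\|\hat G_k\|\le C\nu$,
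$$\langle\mathcal G,\mathcal D\rangle\ge\nu S(z-C/A),\qquad\|\mathcal D\|_F^2\le C\nu S/A.$$

*Step 4: conclusion.* If $s\le\nu S/A$, then (5) gives $\langle\mathcal G,\Delta\rangle\ge\nu S(z-C/A)$. Fix $A$ so that $C/A\le t/4$. Since $\nu S\asymp N\rho_2$, the condition on $s$ follows from $s\le cN\rho_2$ for a small $c$.

Take $\tau=\nu(E+t/4)$. At every frequency, $\sigma_{p+1}(Z)\le\|Z_-\|\le E+4\eta$. Thus $\Xi(\tau)\le C\nu\sqrt{pn_3}$, and (6) gives $\nu St/2\le C\nu\sqrt{pn_3}\,x$. Therefore $x^2\ge cS^2/(pn_3)\ge cN\rho_2$. □

### D. Proof of Theorem 3

The normalized squared error is at most $4\alpha^2$, and $\rho_1,\rho_2\ge1/n$. The high-probability bounds therefore pass to expectations. Since $\kappa(\mathcal L)\le\kappa_a$, all the upper bounds follow from Theorems 1 and 2(i).

For $s\ge1$, choose a product of three index intervals that contains between $s/2$ and $s$ positions. Let $\mathcal L_1$ be $a$ times its indicator. This tensor has tubal rank one. The pairs $(\mathcal L_1,-\mathcal L_1)$ and $(0,0)$ lie in $\mathbb K_{r,s}(a)$ and produce the same data. Hence $\mathfrak R(a)\ge a^2s/(8N)$.

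In case (i), this proves the lower bound when $s>N\rho_1$. For smaller $s$, combine it with (4) applied to $(0,0)\in\mathbb K_{r,s}(a/2)$. In case (ii), continuity of $J$ provides $u_\pm\in(-a,a)$ with $J(u_+)/J(u_-)>1+\sqrt\beta$. The same argument applies, using Theorem 2(ii) when $s\le cN\rho_2$. □

### E. Proof of Corollary 1

Put $y_l=2g(\omega_l-x)-1$. Then $f_l=(y_l-y_{l-1})/2$ and $\sigma f_l'=f_l\,(y_l+y_{l-1})/2$. It follows that
$$\sigma^2f_l'^2/f_l+f_l^3/3=(y_l^3-y_{l-1}^3)/6.$$
Summing over $l$ gives a formula familiar from ordinal regression [20]:
$$J(x)=\frac{1-\sum_lf_l(x)^3}{3\sigma^2}.$$
For $K=2$, this yields $\kappa_a=\cosh^2(a/2\sigma)$, which proves (i).

For (ii), note that $f_l(x)\le g(2\alpha/K)$ for all $l$ and all $|x|\le\alpha$. If $K\sigma\ge2.27\alpha$, then $g(2\alpha/K)<1/\sqrt2$. Hence $\sum_lf_l^3<1/2$ and $\kappa_\alpha<2$.

In the other direction, all $f_l(\omega_1)$ are at most $1/2$, so $3\sigma^2J(\omega_1)\ge3/4$. Also $3\sigma^2J(\alpha)\le3(1-f_K(\alpha))\le3e^{-2\alpha/(K\sigma)}$. Thus $\kappa_\alpha\ge e^{2\alpha/(K\sigma)}/4$, which exceeds $2$ when $K\sigma\le0.96\alpha$. □
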